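# Minimizing Busy Time on Cliques: Hardness and Tight Running Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study busy time scheduling of unit-demand interval jobs that all contain a common point in time, on machines of capacity $g$. For these *clique* instances, Khandekar, Schieber, Shachnai and Tamir gave an approximation scheme with running time $n^{O(1/\varepsilon)}$, and a polynomial time exact algorithm for $g=2$. To our knowledge, no hardness result was known.

We determine how far these two results can be improved. For every fixed $g\ge 3$, the problem is strongly NP-hard. It has no exact algorithm with running time $2^{o(\sqrt n)}$ under ETH, and no approximation scheme with running time $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$ under Gap-ETH. Both bounds are tight: for fixed $g$, we find an optimal schedule in time $2^{O(\sqrt n)}$ and a $(1+\varepsilon)$-approximate schedule in time $O(n\log n)+2^{O(1/\sqrt\varepsilon)}n$. When $g$ is part of the input, we give a scheme with running time $n^{O(1/\sqrt\varepsilon)}$, in which the power of $1/\varepsilon$ is optimal under ETH.

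## 1 Introduction

In busy time scheduling, a machine is paid for whenever it runs at least one job. Thus jobs that occupy similar time intervals should share a machine. We consider the case in which every two jobs overlap.

The input consists of $n$ jobs and an integer capacity $g\ge1$. Job $J$ uses one unit of capacity throughout a fixed interval $[r(J),d(J))$, and all the intervals have a point in common. A schedule is therefore a partition of the jobs into sets of size at most $g$, one for each machine. The busy time of a machine is the length of the union of its intervals, and the cost of a schedule is the sum of the busy times. We call the task of minimizing this cost the *clique problem*.

Khandekar et al. [10, Section 5.2] gave a PTAS for the clique problem and solved the case $g=2$ by matching. Their results leave open whether the problem is polynomially solvable for all $g$. We show that it is NP-hard from $g=3$ on, and we identify the time needed to solve or approximate it.

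### 1.1 Applications

**Power-aware scheduling** Reservations that all extend over one peak moment form a clique. If a server draws the same power whenever it is on, the cost of a schedule measures its energy use.

**Optical network design** In traffic grooming on a line, jobs represent lightpaths, $g$ is the grooming factor, and busy time represents switching hardware [8]. The lightpaths through one hub form a clique.

### 1.2 Related Work

For arbitrary unit-demand interval jobs, Winkler and Zhang [20] proved NP-hardness with $g=2$. That result does not carry over to cliques, which are easy for $g=2$. Arbitrary unit-demand interval instances can be approximated within a factor of 2 (see [2]), and Chen [3] recently obtained a PTAS for every fixed $g$.

For cliques, Flammini et al. [8] gave a 2-approximation. Mertzios et al. [17] solved the special case in which no interval properly contains another. The best result we know for all cliques is the $n^{O(1/\varepsilon)}$-time scheme of [10].

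As explained in §1.4, the clique problem asks to group two-dimensional vectors, where a group pays the sum of its coordinatewise maxima. Dokka, Crama and Spieksma [6] proved hardness for an assignment problem with this cost when the dimension is unbounded. Spieksma and Woeginger [19] proved hardness for grouping points of the plane into triangles under perimeter and area costs.

We use several ideas from earlier work:

- The gadgets of §2.2 are modeled on those of Dyer and Frieze [7] for planar three-dimensional matching, and crossings are removed in the manner of Lichtenstein [12]. Gap-preserving grid constructions were used to bound the running times of approximation schemes in [15, 11].
- Section 3.1 adapts the method of de Berg et al. [1] for Euclidean TSP, which combines a packing property with a distance-based separator.
- Section 3.2 guesses a separator of a planar graph defined by an unknown solution, as in Marx and Pilipczuk [16].
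- Lemma 1.5 is a quantitative form of the argument in [10, Lemma 5.4].

The main new steps are the encoding of matching by intervals (Lemma 2.1), the packing property of optimal schedules (Lemma 3.1), and the splitting of an instance by job length (Lemma 4.1).

### 1.3 Our Results

An *approximation scheme* receives an instance and $\varepsilon\in(0,1/2]$, and returns a schedule of cost at most $1+\varepsilon$ times the optimum. Our main result is the following lower bound.

**Theorem 1.1** *For every fixed $g\ge3$, the following hold for the clique problem.*

1. *It is strongly NP-hard, and it has no FPTAS unless P = NP.*
2. *Under ETH, it has no exact algorithm with running time $2^{o(\sqrt n)}$, and no approximation scheme with running time $n^{O(\varepsilon^{-\alpha})}$ for a constant $0<\alpha<1/2$.*
3. *Under Gap-ETH, it has no approximation scheme with running time $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$.*

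The next two theorems give matching algorithms. Running times count arithmetic operations and comparisons.

**Theorem 1.2** *For every fixed $g$, the clique problem can be solved exactly in time $2^{O(\sqrt n)}$. If $g$ is part of the input, it can be solved exactly in time $n^{O(\sqrt m)}$, where $m=\lceil n/g\rceil$.*

**Theorem 1.3** *For every fixed $g$, the clique problem has an approximation scheme with running time $O(n\log n)+2^{O(1/\sqrt\varepsilon)}n$. If $g$ is part of the input, it has one scheme with running time $n^{O(1/\sqrt\varepsilon)}$ and another with running time $O(n\log n)+(1/\varepsilon)^{O(1/\varepsilon)}n$.*

We leave open whether time $2^{O(1/\sqrt\varepsilon)}n^{O(1)}$ can be achieved with constants independent of $g$.

**Organization:** Section 1.4 translates the problem into the plane and proves an exchange lemma. Each of Sections 2, 3 and 4 then proves one of the three theorems.

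### 1.4 Preliminaries

Shift time so that every job contains time 0, and identify job $J$ with the point $(-r(J),d(J))$. An instance is then a multiset $P$ of points with nonnegative coordinates. We denote its optimal cost by $\mathrm{OPT}(P)$.

**Definition 1.1** *For a point $p=(p_1,p_2)$, let $\mathrm{len}(p)=p_1+p_2$. We say that $q$ dominates $p$, and write $p\le q$, if $p_1\le q_1$ and $p_2\le q_2$. The coordinatewise maximum and minimum of a multiset $G$ are denoted by $\vee G$ and $\wedge G$. The corner of a machine with job set $G$ is $\vee G$. A machine is full if it has $g$ jobs.*

The length of job $p$ is $\mathrm{len}(p)$, and the busy time of a machine with corner $c$ is $\mathrm{len}(c)$. The usual work bound follows.

**Observation 1.4** $\mathrm{OPT}(P)\ge\frac1g\sum_{p\in P}\mathrm{len}(p)$.

**Lemma 1.5** *Let $G_1,\dots,G_k$ have at most $g$ jobs each and at most $(k-1)g$ jobs in total. Let $z\ge(0,0)$, and for each $i$ let $c_i$ dominate $z$ and all jobs of $G_i$. Then these jobs can be scheduled on at most $k-1$ machines at cost at most $\sum_i\mathrm{len}(c_i)-\mathrm{len}(z)$.*

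**Proof:** We use induction on $k$. If some $G_i$ is empty, discard it. This covers the case $k=1$. If $c_i\le c_j$ for some $i\ne j$, move jobs from $G_i$ to $G_j$ until $G_i$ is empty or $G_j$ is full. In the latter case, apply the induction hypothesis to the sets other than $G_j$.

Otherwise, number the points $c_i=(x_i,y_i)$ so that $x_1>\dots>x_k$ and $y_1<\dots<y_k$. For $i=1,2,\dots$, fill $G_i$ with jobs from $G_{i+1}$, and stop as soon as some set $G_j$ is empty. The bound on the number of jobs ensures that this happens. For $i<j$, the new set $G_i$ is dominated by $(x_i,y_{i+1})$. The cost is thus at most $\sum_i\mathrm{len}(c_i)-x_j-y_1$, and $x_j+y_1\ge\mathrm{len}(z)$. ■

**Corollary 1.6** *(a) If $g$ divides $|P|$, some optimal schedule has only full machines.*

*(b) For every instance $P$ and every multiset $D$ of $g$ additional jobs,*
$$\mathrm{OPT}(P)+\mathrm{len}(\wedge D)\le\mathrm{OPT}(P\cup D)\le\mathrm{OPT}(P)+\mathrm{len}(\vee D).$$

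**Proof:** For (a), apply Lemma 1.5 with $z=(0,0)$ as long as more than $|P|/g$ machines are used. For the first inequality of (b), delete $D$ from an optimal schedule of $P\cup D$. Then apply the lemma to the affected machines, with their old corners and $z=\wedge D$. For the second inequality, give $D$ its own machine. ■

Every schedule uses at least $\lceil n/g\rceil$ machines. Hence we can *pad* an instance to $g\lceil n/g\rceil$ jobs by adding copies of $(0,0)$, without changing its optimum. The case $n\le g$ is trivial, so we may assume that padding at most doubles $n$.

We use the two complexity hypotheses in their bounded-occurrence forms, which follow from the usual forms by [9, 18]. Consider 3-CNF formulas with $N$ variables, each occurring in at least one and at most $\kappa$ clauses, for a suitable constant $\kappa$.

- ETH [9] implies that satisfiability of such formulas cannot be decided in time $2^{o(N)}$.
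- Gap-ETH [5, 14] implies that, for some constant $\eta>0$, time $2^{o(N)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\eta N$ clauses.

## 2 Lower Bounds: Theorem 1.1

The reduction passes through three-dimensional matching drawn on a grid. Let $u_1=(1,0)$ and $u_2=(0,1)$. Two grid points are *adjacent* if they differ by $\pm u_1$ or $\pm u_2$.

**Definition 2.1** *A system consists of elements colored $0,1,2$ and triples, each containing one element of each color. It is balanced if the color classes have equal size. A perfect matching is a set of triples that covers every element exactly once.*

*A layout of side $k$ assigns pairwise disjoint, nonempty, connected sets $V_e\subseteq\{1,\dots,k\}^2$ to the elements $e$, and distinct points $z_t$ to the triples $t$, such that:*

- *the point $z_t$ belongs to the element of $t$ with color 0;*
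- *the points $z_t-u_1$ and $z_t-u_2$ belong to the other two elements of $t$, in either order;*
- *the pairs $\{z_t,z_t-u_i\}$ are the only adjacent pairs of points that belong to different elements.*

### 2.1 From Layouts to Cliques

**Lemma 2.1** *Fix $g\ge3$. From a balanced system with a layout of side $k$, we can construct in time polynomial in $k$ an instance $P$ and an integer $B\le3gk^3$ with the following properties.*

*(a) There are at most $gk^2$ jobs, and their coordinates are positive integers smaller than $g(k+1)$.*

*(b) $\mathrm{OPT}(P)\ge B$, with equality if the system has a perfect matching.*

*(c) Some set of triples covers all but at most $g(\mathrm{OPT}(P)-B)$ elements exactly once.*

**Proof:** Let $a_e=g-2$ if $e$ has color 0, and let $a_e=1$ otherwise. Choose a spanning tree $T_e$ of each $V_e$. For every $v\in V_e$, writing $a=a_e$, create:

- $a$ *anchor* jobs at $gv+(0,a-1)$;
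- $g-a$ *link* jobs at $gv+(g-a,a-1)$, if $\{v,v+u_1\}$ is an edge of $T_e$;
- $g-a$ *link* jobs at $gv+(0,g-1)$, if $\{v,v+u_2\}$ is an edge of $T_e$.

These jobs lie in the set $gv+\{0,\dots,g-1\}^2$, which we call *cell* $v$. Element $e$ has $g(|V_e|-1)+a_e$ jobs in total, and (a) follows. Since the system is balanced, $g$ divides $|P|$.

Give every job in cell $v$ the *charge*
$$\pi_v=g\cdot\mathrm{len}(v)+g-1.$$
Let $B$ be the total charge divided by $g$. This is an integer, since all charges are congruent modulo $g$. It is at most $3gk^3$, since each charge is at most $3gk$.

The *excess* of a full machine is its busy time minus the average charge of its jobs. A schedule with only full machines costs $B$ plus the sum of the excesses.

Suppose that a full machine has its corner $c$ in cell $v$, and that its jobs lie in cells $w_1,\dots,w_g$. Then $w_j\le v$ for all $j$. Substituting the charges gives
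$$\text{excess}=\sigma-\gamma,\qquad\text{where}\quad\sigma=\sum_{j=1}^g\mathrm{len}(v-w_j),\quad\gamma=\pi_v-\mathrm{len}(c)\le g-1.\tag{1}$$

The *machine of triple $t$* consists of the $(g-2)+1+1$ anchors in cells $z_t$, $z_t-u_1$ and $z_t-u_2$.

**Claim 2.2** *The excess of a full machine is a nonnegative integer. If it is zero, then either the machine is the machine of a triple, or all its jobs belong to one element $e$ and at least $a_e$ of them are anchors.*

**Proof:** Integrality follows from (1). Every job outside cell $v$ contributes at least 1 to $\sigma$. So if the machine has no job from cell $v$, then $\sigma\ge g>\gamma$. Otherwise $v\in V_e$ for some $e$, and we write $a=a_e$.

Suppose that the machine has a link from cell $v$. That link has length $\pi_v$, so $\gamma\le0\le\sigma$. If the excess is zero, then all jobs lie in cell $v$ and $c$ is the position of that link. The two link positions of a cell are incomparable. Hence the machine consists of $g-a$ links and $a$ anchors of $e$.

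In the remaining case, the jobs that the machine has from cell $v$ are anchors. They have length $\pi_v-(g-a)$, and there are at most $a$ of them. Thus $\gamma\le g-a\le\sigma$. If the excess is zero, then $c$ is the anchor position, the machine has all $a$ anchors of cell $v$, and its other jobs lie in cells $v-u_1$ and $v-u_2$.

If all these jobs belong to $e$, we are done. If not, the definition of a layout gives $v=z_t$ for a triple $t$. Then $a=g-2$ and $c=gv+(0,g-3)$. A link in cell $v-u_1$ can only be at $gv+(-g,g-1)$, and a link in cell $v-u_2$ can only be at $gv+(g-1,-g)$. Neither point is dominated by $c$. The two remaining jobs are therefore the anchors of these two cells, and we have the machine of $t$. ■

Claim 2.2 and Corollary 1.6(a) give $\mathrm{OPT}(P)\ge B$.

Now suppose that the system has a perfect matching. Open the machines of its triples; each has $\sigma=\gamma=2$. This uses the anchors of exactly one point in each $V_e$. Root $T_e$ at that point. For every other point of $V_e$, put its anchors on a machine together with the links of the edge to its parent. If the links lie in the same cell as the anchors, they dominate the anchors and $\sigma=\gamma=0$. Otherwise the anchors dominate the links and $\sigma=\gamma=g-a_e$. All excesses are zero, which proves (b).

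For (c), take an optimal schedule with only full machines, and choose the triples whose machines occur in it. At most $\mathrm{OPT}(P)-B$ machines have positive excess. They contain jobs of at most $g(\mathrm{OPT}(P)-B)$ elements.

Let $e$ be any other element. Its jobs lie on $\mu$ machines of triples and on $\nu$ machines that contain only jobs of $e$. Each of the latter has at most $g-a_e$ links, and $e$ has $(g-a_e)(|V_e|-1)$ links. Thus $\nu\ge|V_e|-1$. Counting all jobs of $e$ gives
$$g\nu+a_e\mu=g(|V_e|-1)+a_e.$$
Since $0<a_e<g$, this forces $\nu=|V_e|-1$ and $\mu=1$. ■

### 2.2 From Formulas to Layouts

We need a layout whose side is linear in the size of the formula, and in which each wrongly covered element affects only a bounded number of clauses. We assemble it from finitely many kinds of pieces.

**Definition 2.2** *A piece is a system with $d\ge1$ disjoint terminals, each consisting of three elements of distinct colors. Its element–triple incidence graph is drawn in a disc without crossings. The terminals lie on the boundary in order, and the elements of each terminal are consecutive.*

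*A cover of a piece is a set of triples that covers every nonterminal element exactly once and every terminal element at most once. The piece realizes $R\subseteq\{0,1\}^d$ if every cover contains all or none of each terminal, and $R$ is the set of resulting patterns, with 1 meaning covered.*

**Lemma 2.3** *Every nonempty relation $R\subseteq\{0,1\}^d$ is realized by a piece, with any prescribed order of colors within each terminal. Each element lies in at most three triples, and each terminal element lies in one.*

**Proof:** We proceed in three steps.

*Equality.* We first realize $\{0^d,1^d\}$. For $i\in\mathbb Z_{6d}$, take an element $x_i$ of color $i\bmod3$, an element $y_i$ of color $(i+2)\bmod3$, and the triple $t_i=\{x_i,x_{i+1},y_i\}$. For $0\le j<d$, add the triple $\{y_{6j+1},y_{6j+3},y_{6j+5}\}$ and declare $(y_{6j},y_{6j+2},y_{6j+4})$ a terminal. The $x_i$ and $t_i$ form a cycle. Draw the terminals outside it and everything else inside.

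To cover the $x_i$, a cover must use exactly the even $t_i$ or exactly the odd $t_i$. The first choice, together with all the added triples, covers every terminal. The second choice covers no terminal.

To exchange two consecutive elements $y,y'$ of a terminal, add copies $\hat y,\hat y'$ with the same colors, an element $z$ of the third color, and the triples $\{y,y',z\}$ and $\{z,\hat y,\hat y'\}$. Replace $y,y'$ in the terminal by $\hat y,\hat y'$, which can be drawn in either order. The second new triple is used exactly when the old triples cover $y$ and $y'$. So the relation is unchanged, and repeated exchanges give any order of colors.

*Planar equations.* Consider equations $x+y+z=1$ in Boolean variables, where a variable may be repeated. Suppose that their incidence graph is drawn in a disc without crossings, with some *external* variables on the boundary. Replace each variable by an equality piece. This piece has one terminal for each occurrence of the variable, and one more if the variable is external.

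Replace each equation by elements $a_i,b_i,c_i,h_i$ for $i\in\mathbb Z_3$, of colors $i-1,i,i+1,i+2$ respectively, and the nine triples
$$\{b_i,c_i,h_i\},\qquad\{c_i,a_{i+1},h_i\},\qquad\{a_{i+1},b_{i+1},h_i\}.$$
This gadget has a plane drawing with $a_0,b_0,c_0,a_1,\dots,c_2$ around its boundary. Identify the three groups $(a_i,b_i,c_i)$ with the terminals of the three occurrences, choosing the color orders of those terminals to fit.

Covering $h_0,h_1,h_2$ uses exactly six of the nine boundary elements. Hence exactly one group must be covered by its equality piece. Conversely, if group $i$ is that group, the rest of the gadget is covered by
$$\{a_{i+1},b_{i+1},h_i\},\qquad\{c_{i+1},a_{i+2},h_{i+1}\},\qquad\{b_{i+2},c_{i+2},h_{i+2}\}.$$
The resulting piece realizes the projection of the solution set onto the external variables. It also satisfies the degree bounds.

*Arbitrary relations.* The equation $o+o+o'=1$ forces $o=0$ and $o'=1$. With a private copy of this equation we can express $x+x'=1$. We may therefore use negated variables without losing planarity. Now consider
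$$\begin{aligned}
q_1+q_2+s&=1,& q_1+q_2+x&=1,& q_2+q_3+y&=1,\\
q_3+q_4+\overline{s}&=1,& q_3+q_4+\overline{x'}&=1,& q_4+q_1+\overline{y'}&=1.
\end{aligned}\tag{2}$$
The first column says that exactly one $q_i$ equals 1. The other equations then say that $x=x'=q_3+q_4$ and $y=y'=q_4+q_1$. All four values of $(x,y)$ are possible, and $q_2=\mathrm{NOR}(x,y)$.

The four equations in the last two columns form a cycle with the $q_i$. Draw the first column inside this cycle, and draw $x,y,x',y'$ outside it, in this cyclic order. Thus (2) serves both as a NOR gate and as a planar crossing.

Take a NOR circuit for the characteristic function of $R$, express its gates by (2), and force its output to 1. Draw the equations in a disc with the inputs on the boundary. Replace each crossing of two edges by (2), using fresh copies of the variables along those edges. The previous step now gives the required piece. ■

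**Lemma 2.4** *Let $\varphi$ be a 3-CNF formula with $N$ variables, each occurring in at most $\kappa=O(1)$ clauses. We can construct in polynomial time a balanced system with a layout of side $O(N)$ such that:*

*(a) if $\varphi$ is satisfiable, the system has a perfect matching;*

*(b) if some set of triples covers all but $\beta$ elements exactly once, then some assignment violates at most $2(\kappa+1)\beta$ clauses.*

**Proof:** We may assume that there are at least two variables and two clauses, and that no clause contains a variable with both signs. Form an array of square *tiles*, with a row for each variable and a column for each clause. Every side shared by two tiles carries one bit. The tile of variable $x$ and clause $C$ imposes two conditions:

- Its left and right bits are equal. We regard this bit as the local value of $x$.
- Its top bit is 1 exactly when its bottom bit is 1 or the local value of $x$ satisfies $C$.

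On the border of the array, a missing left or right bit is unconstrained, a missing bottom bit is 0, and a missing top bit is 1. This gives finitely many tile relations, independent of $\varphi$, and all are nonempty.

Represent each shared side by a terminal common to its two tiles. Its colors are $0,1,2$ from left to right or from bottom to top. Bit 1 means that the left or lower tile covers the terminal, and bit 0 means that the other tile does. Use Lemma 2.3 to fix one piece for each kind of tile under this convention. Each piece has a cover, so its nonterminal elements are equally divided among the colors. Hence the whole system is balanced.

A satisfying assignment determines bits that satisfy all tiles. The union of the corresponding covers is a perfect matching, which proves (a).

For (b), call a tile *intact* if all its elements are covered exactly once. At most $2\beta$ tiles are not intact. The chosen triples of an intact tile form a cover of its piece, and neighboring intact tiles agree on their shared bit. Each row of intact tiles thus defines a value for its variable. Set the other variables arbitrarily. A clause is satisfied if its column and the rows of its variables contain only intact tiles. Each tile that is not intact breaks this condition for at most $\kappa+1$ clauses.

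It remains to give the layout. Each piece has a plane incidence graph of maximum degree three. Redraw it in the unit square with edges that are axis-parallel polygonal paths, using rational coordinates. Put the terminal elements at positions $1/4,1/2,3/4$ of their sides, and keep everything else off the boundary.

By adding bends near each triple, arrange that its edge of color 0 leaves to the right, and that its other two edges leave to the left and downward. This is possible for either cyclic order of the three edges, since the last two directions may be interchanged.

There are finitely many pieces, so one constant scale factor makes the coordinates of all their vertices and bends even integers. Place the scaled drawings side by side in the positive quadrant. Let $z_t$ be the position of triple $t$. Let $V_e$ consist of the grid points on the edges at $e$, except that $z_t$ is given only to the element of $t$ with color 0. Because vertices and bends have even coordinates, two adjacent grid points of the drawing are consecutive on an edge. This is therefore a layout, and its side is $O(N)$. ■

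**Proof of Theorem 1.1:** Apply Lemma 2.4 and then Lemma 2.1 to a formula $\varphi$ with $N$ variables. We obtain $n=O(N^2)$ jobs with integer endpoints of absolute value $O(N)$, and a threshold $B=O(N^3)$. If $\varphi$ is satisfiable, then $\mathrm{OPT}=B$. If every assignment violates at least $f$ clauses, then
$$\mathrm{OPT}\ge B+\frac{f}{2g(\kappa+1)}.\tag{3}$$

Bounded-occurrence 3-SAT is NP-hard, so taking $f=1$ proves strong NP-hardness. Costs are integers, so an FPTAS with $\varepsilon=1/(2B)$ would decide satisfiability in polynomial time. An exact algorithm with running time $2^{o(\sqrt n)}$ would decide it in time $2^{o(N)}$.

For $f=\eta N$, inequality (3) gives $\mathrm{OPT}>(1+c/N^2)B$ for a constant $c>0$. A scheme run with $\varepsilon=c/N^2$ therefore distinguishes this case from the satisfiable case. Running time $2^{o(1/\sqrt\varepsilon)}n^{O(1)}$ would be $2^{o(N)}$, contradicting Gap-ETH.

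Finally, the quasilinear PCP theorem [4], followed by [18], converts in polynomial time a 3-CNF formula of size $O(N)$ into a bounded-occurrence formula with $N'=N(\log N)^{O(1)}$ variables. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates $\Omega(N')$ clauses of the new one. A scheme with running time $n^{O(\varepsilon^{-\alpha})}$ would thus decide satisfiability in time $2^{O((N')^{2\alpha}\log N')}$. For $\alpha<1/2$ this is $2^{o(N)}$, contradicting ETH. ■

## 3 Exact Algorithms: Theorem 1.2

### 3.1 Fixed Capacity

In this subsection, squares are closed and axis-parallel, and distances are measured in the maximum norm. The *diameter* of a machine is the largest distance between two of its jobs. It equals the largest distance between one of its jobs and its corner.

**Lemma 3.1** *In an optimal schedule, fewer than $4g$ machines of diameter greater than $6\delta$ have a job in any given square of side $\delta$.*

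**Proof:** Let $D$ consist of any $g$ jobs, and let $D'$ list the corners of their machines, one for each job. Replacing each job of $D$ by its corner leaves the cost of the schedule unchanged. Corollary 1.6(b) gives
$$\mathrm{OPT}(P\setminus D)+\mathrm{len}(\wedge D')\le\mathrm{OPT}(P)\le\mathrm{OPT}(P\setminus D)+\mathrm{len}(\vee D).$$
Hence $\mathrm{len}(\wedge D')\le\mathrm{len}(\vee D)$.

Consider a square $Q$ with side $\theta$ and lower left vertex $s$. Suppose that, in one fixed coordinate, every job of $D$ is more than $\theta\cdot2$ below its corner.

- If $D\subseteq Q$, then $\mathrm{len}(\wedge D')>\mathrm{len}(s)+2\theta\ge\mathrm{len}(\vee D)$.
- If $D'\subseteq Q$, then $\mathrm{len}(\wedge D')\ge\mathrm{len}(s)>\mathrm{len}(\vee D)$.

Both are impossible. So among the jobs at distance more than $2\theta$ from their corners, at most $2(g-1)$ lie in $Q$, and at most $2(g-1)$ have their corners in $Q$.

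Now take a machine as in the lemma, with a job $p$ in the given square. For at most $2(g-1)$ such machines, $p$ is at distance more than $2\delta$ from the corner. The corners of the other machines lie in one square of side $3\delta$. Each of these machines has a job at distance more than $6\delta$ from its corner, so there are at most $2(g-1)$ of them. ■

Given a numbering of the jobs from 1 to $n$ and an index $h$, define the *rank* of job $i$ to be $h+1-i$ if $i\le h$, and $i-h$ otherwise. A machine *crosses* $h$ if it has both a job numbered at most $h$ and a job numbered above $h$. A set of jobs is *sparse for $h$* if, for every $1\le j\le n$, it has at most $Kn/j$ jobs of rank at least $j$. Here $K\ge2$ is a sufficiently large constant depending only on $g$.

**Lemma 3.2** *Suppose that $n\ge5g$ and that no $g$ jobs coincide. In polynomial time we can number the jobs so that the following holds for some $h\in[n/5,4n/5]$. In every optimal schedule, the jobs on machines that cross $h$ form a set that is sparse for $h$.*

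**Proof:** Find a smallest square containing at least $n/5$ jobs. Its side is positive, and we choose the unit of distance so that the side is 2. Let $\nu(p)$ be the distance of $p$ from its center. Number the jobs in nondecreasing order of $\nu$.

We claim that some $\rho\in[1,3/2]$ satisfies
$$\#\{p\in P:|\nu(p)-\rho|<\delta\}\le8n\delta\qquad\text{for all }\delta>0.\tag{4}$$
Otherwise $[1,3/2]$ is covered by open intervals $(\rho-\delta,\rho+\delta)$ that violate (4). In a minimal finite subcover, every real number lies in at most two intervals. The radii of these intervals then satisfy both $\sum2\delta\ge1/2$ and $\sum8n\delta<2n$, a contradiction.

Let $h$ be the number of jobs with $\nu(p)\le\rho$. Clearly $h\ge n/5$. The square $\{\nu\le\rho\}$ is a union of four squares of side less than 2, so $h<4n/5$.

For $0<\Delta\le1$, a crossing machine with diameter in $[\Delta,2\Delta)$ has a job in the region $\{\rho-2\Delta\le\nu\le\rho\}$. This region is covered by $O(1/\Delta)$ squares of side $\Delta/7$. By Lemma 3.1, there are $O(g/\Delta)$ such machines. Covering all of $\{\nu\le\rho\}$ by squares of side $1/7$ shows that $O(g)$ crossing machines have diameter at least 1. Summing over doubling ranges, $O(g/\Delta)$ crossing machines have diameter at least $\Delta$.

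By (4), a job $p$ of rank at least $j$ satisfies $|\nu(p)-\rho|\ge j/(8n)$. If its machine crosses $h$, that machine has diameter at least $j/(8n)$. There are therefore $O(g^2n/j)$ such jobs. ■

> **Exact Algorithm for Fixed Capacity**
>
> (i) While some $g$ jobs coincide, assign them to one machine and remove them.
>
> (ii) If the number $n$ of remaining jobs is below a sufficiently large constant, solve the instance by enumeration. Otherwise, number the jobs as in Lemma 3.2.
>
> (iii) For each $h\in[n/5,4n/5]$ and each set $X$ that is sparse for $h$, recursively solve the three instances $X$, $\{1,\dots,h\}\setminus X$ and $\{h+1,\dots,n\}\setminus X$. Keep the cheapest combined schedule.

Step (i) preserves optimality by Corollary 1.6(b), since $\wedge D=\vee D$ for identical jobs. By Lemma 3.2, some choice in step (iii) splits no machine of an optimal schedule. Hence the algorithm is correct.

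Let $s=\lceil\sqrt n\rceil$. A sparse set has at most $(K+2)s$ jobs, so each recursive instance has at most $4n/5$ jobs. There are at most $2^{2s}$ choices for the jobs of $X$ with rank below $s$. At most $2^{i+1}s\le K2^is$ jobs have rank in $[2^is,2^{i+1}s)$, and $X$ contains at most $Ks/2^i$ of them. A set of size at most $L$ has at most $(eL/t)^t$ subsets of size at most $t$, for $0<t\le L$. So it suffices to enumerate
$$2^{2s}\prod_{i\ge0}(e\,4^i)^{Ks/2^i}=2^{O(\sqrt n)}$$
candidates for $X$. The running time satisfies $T(n)\le2^{O(\sqrt n)}T(4n/5)$, which gives $T(n)=2^{O(\sqrt n)}$.

### 3.2 Arbitrary Capacity

Pad the instance so that $n=mg$. Replace each coordinate by its position in sorted order, breaking ties arbitrarily. The jobs now occupy distinct rows and distinct columns of an $n\times n$ array. A machine may choose any cell $(x,y)$ as its corner and may take jobs dominated by that cell. It pays the $x$-th smallest original first coordinate plus the $y$-th smallest original second coordinate. This does not change the optimum.

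A *subproblem* consists of a set of jobs, some *fixed* machines, and a number of *free* machines. A fixed machine has a given corner and a quota in $\{1,\dots,g\}$. A free machine has quota $g$. We must choose corners for the free machines and assign all jobs within the quotas, minimizing the cost of the free machines.

A solution is *regular* if all its corners lie in distinct columns. By Corollary 1.6(a), the original instance has a regular optimal solution with $m$ free machines.

**Observation 3.3** *Suppose that given corners and quotas admit a feasible assignment. Then one is found by processing the machines from left to right, letting each take the highest unassigned jobs that it dominates, up to its quota.*

**Proof:** Suppose that the leftmost machine $M$ dominates a job $p$ assigned to another machine $M'$. If $M$ has room, move $p$ to $M$. If $M$ has a job $q$ lower than $p$, then the corner of $M'$ dominates $q$, and we can exchange $p$ and $q$. Eventually $M$ has its greedy set of jobs. Continue by induction. ■

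**Lemma 3.4** *Suppose that a subproblem with $\mu\le n$ machines has a regular solution. In time $n^{O(\sqrt\mu)}$ we can find a solution that costs no more than any regular solution.*

**Proof:** If $\mu$ is bounded by a constant, try all corners and use Observation 3.3. Otherwise, consider a cheapest regular solution, with its jobs assigned greedily.

The *wall* of a machine consists of the cells in the column of its corner, from the row of its lowest job up to the corner. If the machine has no jobs, its wall is just the corner. Every job belongs to the machine of the first wall met by moving right from its cell, that cell included. Indeed, the machine of an earlier wall would have taken the job.

We use the standard horizontal decomposition of the complement of $r$ disjoint rectangles in the array. Take the maximal horizontal runs of uncovered cells, and merge runs in consecutive rows when they occupy the same columns. This gives $O(r+1)$ rectangles.

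Apply this decomposition to the walls, and call the resulting rectangles *rooms*. Walls lie in distinct columns, so the right side of a room borders a single wall or the edge of the array. All jobs in a room belong to the machine of that wall.

Join two walls or rooms if they contain adjacent cells. This graph is obtained by contracting connected parts of a grid, so it is planar. It has $O(\mu)$ vertices. By the weighted planar separator theorem [13], there is a set $S$ of $O(\sqrt\mu)$ vertices whose removal leaves two *sides*, with no edge between them and at most $2\mu/3$ walls in each. For each room in $S$, also move into $S$ the wall on its right, if there is one.

A job in a cell of $S$ now belongs to a machine whose wall is in $S$. Any other job belongs to a machine whose wall is on the job's own side or in $S$.

Form one subproblem for each side, with the jobs and machines of that side, and give the jobs in cells of $S$ to the first subproblem. Make each machine with its wall in $S$ a fixed machine of both subproblems, paying for it now if it was free. Divide its quota according to the solution, and omit it from a subproblem in which its quota is zero. Both subproblems inherit regular solutions. For large $\mu$, each has at most $2\mu/3+O(\sqrt\mu)\le3\mu/4$ machines.

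The two subproblems are determined by the following data:

- the rectangles of $S$, and which of them are walls;
- the division of the quota for each of these walls;
- the side of each of the $O(\sqrt\mu)$ rectangles in the horizontal decomposition of the complement of $S$;
- the number of free machines on each side.

To see this, note that each rectangle of the complement is connected and so lies in one side. Also, the top cell of a wall is the corner of its machine, and fixed machines are recognized by their corners.

There are $n^{O(\sqrt\mu)}$ possibilities for these data. Try all that give two subproblems with at most $3\mu/4$ machines each, recurse, and keep the cheapest feasible result. The running time satisfies $T(\mu)\le n^{O(\sqrt\mu)}T(3\mu/4)$, so it is $n^{O(\sqrt\mu)}$. ■

Lemma 3.4 with $\mu=m$, together with §3.1, proves Theorem 1.2.

## 4 Approximation Schemes: Theorem 1.3

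Separating long jobs from short jobs costs little, no matter how many machines contain jobs of both kinds.

**Lemma 4.1** *Let $P$ be partitioned into $L$ and $S$, whose sizes are multiples of $g$. Suppose that the jobs of $L$ have length at least $\lambda$ and the jobs of $S$ have length at most $\lambda$. Then*
$$\mathrm{OPT}(L)+\mathrm{OPT}(S)\le\mathrm{OPT}(P)+2\lambda.$$

**Proof:** Take an optimal schedule of $P$ with only full machines. Let $W$ be the cost of the machines that contain a job of $L$, and let $C$ be the set of jobs of $S$ on these machines. Then $g$ divides $|C|$.

A job $p\in C$ and its corner $c$ satisfy $\mathrm{len}(p)\le\lambda\le\mathrm{len}(c)$. So we can choose $p'$ with $p\le p'\le c$ and $\mathrm{len}(p')=\lambda$. Sort the points $p'$ by first coordinate, and divide them into consecutive groups $D_1,\dots,D_r$ of size $g$. Let $\delta_i$ be the difference between the largest and smallest first coordinates in $D_i$. Then
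$$\mathrm{len}(\wedge D_i)=\lambda-\delta_i,\qquad\mathrm{len}(\vee D_i)=\lambda+\delta_i,\qquad\sum_i\delta_i\le\lambda.$$

The instance $L\cup D_1\cup\dots\cup D_r$ has a schedule of cost $W$. Applying Corollary 1.6(b) once for each group gives
$$\mathrm{OPT}(L)\le W-\sum_i(\lambda-\delta_i).$$
To schedule $S$, keep the machines that have no job of $L$, and open one machine for the original jobs of each $D_i$. Thus
$$\mathrm{OPT}(S)\le\mathrm{OPT}(P)-W+\sum_i(\lambda+\delta_i).$$
Adding the two inequalities proves the lemma. ■

> **Approximation Scheme by Length Blocks**
>
> (i) Let $b=\lceil2/\varepsilon\rceil$. Pad the instance and sort the jobs from longest to shortest.
>
> (ii) Cut the list into consecutive blocks $P_1,\dots,P_t$ of $bg$ jobs each, where the last block may be smaller.
>
> (iii) Schedule each block optimally on its own machines, using Theorem 1.2.

**Proof of Theorem 1.3:** Let $\lambda_i$ be the smallest job length in $P_i$. For each $i<t$, apply Lemma 4.1 with $L=P_i$ and $S=P_{i+1}\cup\dots\cup P_t$. Summing these inequalities and using Observation 1.4, we get
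$$\sum_{i=1}^t\mathrm{OPT}(P_i)\le\mathrm{OPT}(P)+2\sum_{i<t}\lambda_i\le\mathrm{OPT}(P)+\frac{2}{bg}\sum_{p\in P}\mathrm{len}(p)\le(1+\varepsilon)\,\mathrm{OPT}(P).$$

For fixed $g$, a block is solved in time $2^{O(\sqrt{bg})}=2^{O(1/\sqrt\varepsilon)}$. For arbitrary $g$, a block needs at most $b$ machines and is solved in time $n^{O(\sqrt b)}$. This gives the first two running times.

For the third, we solve each block $P_i$ approximately. Let $\Lambda\le\mathrm{OPT}(P_i)$ be its largest job length. In an optimal schedule with only full machines, round both coordinates of every corner up to multiples of $\varepsilon\Lambda/(2b)$. This adds at most $\varepsilon\Lambda$ to the cost.

There are $O(b^2/\varepsilon^2)$ possible rounded corners and at most $b$ machines. So we can try all $(1/\varepsilon)^{O(1/\varepsilon)}$ choices of corners. After sorting the block once, Observation 3.3 tests each choice in time $O(b|P_i|)$. The overall ratio is at most $(1+\varepsilon)^2$, and running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ completes the proof. ■
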